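# Minimum Worst-Case Energy Error Aerocapture Guidance in a Thin Atmosphere with Bounded Density Uncertainty

Claude

*Autonomous unpublished manuscript*

## Abstract

Aerocapture guidance keeps part of the lift in reserve against density errors, and the reserve is usually tuned by simulation. This paper solves a worst-case version of the problem. The flight is planar, the planet does not rotate, and the bank angle can change instantly. The density varies arbitrarily within a factor $1\pm\varepsilon$ of an exponential profile, and the exit energy must never exceed a supercircular target.

For each $0<\varepsilon<1$, an explicit feedback law is proved to minimize the worst-case energy error among all causal laws, in two settings. The first is a small-angle model with constant centrifugal excess, under an explicit lower bound on the energy to be dissipated. The second is the full planar point-mass model, for shallow entry and a sufficiently small ratio $H/R$ of scale height to radius. As $H/R\to0$, the smallest spread in exit speed that can be guaranteed is asymptotic to

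$$\Phi(\varepsilon)\,\frac{\sqrt{(V_\star^2-\mu/R)\,H/R}}{L/D}.$$

The function $\Phi$ is independent of planet, vehicle and entry conditions, and $\Phi(\varepsilon)\sim\varepsilon^2\sqrt{2\ln(1/\varepsilon)}$ as $\varepsilon\to0$.

## Nomenclature

| Symbol | Meaning |
|---|---|
| $E,\ r,\ V,\ \gamma$ | specific energy, radius, speed, flight-path angle |
| $E_\star,\ V_\star$ | target energy and corresponding speed at radius $R$ |
| $H,\ R,\ h$ | scale height, reference radius, and $H/R$ |
| $u$ | cosine of the bank angle $\sigma$ |
| $w,\ \theta$ | density over its lower bound, and $1/w$ |
| $x,\ y,\ p$ | scaled energy deficit, lower density bound, and slope |
| $X^-,\ X^+$ | predicted exit values of $x$ |
| $\varepsilon,\ \kappa$ | relative density uncertainty, and $(1+\varepsilon)/(1-\varepsilon)$ |
| $\eta,\ \zeta$ | lift effectiveness for $X^-$ and $X^+$ |
| $\lambda,\ \mu$ | lift-to-drag ratio $L/D$, gravitational parameter |

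## I. Introduction

Aerocapture replaces an orbit insertion burn with one pass through an atmosphere. When the density is known, optimal guidance is designed around a lift up arc followed by a lift down arc [1]. That trajectory leaves no room for error: if the density drops during the second arc, the vehicle leaves with too much energy.

Evans and Dukeman [2] and Lu et al. [1] therefore plan the second arc at a bank angle $\sigma_d$ short of full lift down. Zucchelli and Mooij [3] found that, once the roll is modeled in the prediction, one value of $\sigma_d$, about $120^\circ$, works across entry angles, speeds and vehicles. They also argued that lift up-lift down flight is the highest trajectory at every speed. The first observation suggests that the proper margin is set by the atmospheric uncertainty. The second suggests a way to compare one guidance law with all others.

Uncertainty has been treated by two-stage optimization [4], covariance steering [5,6] and learned risk indicators [7]. Corridors are commonly sized with minimum and maximum density profiles [8]. These methods are numerical and do not bound the performance of every possible feedback. To the author's knowledge, neither a minimax aerocapture law nor a sharp limit on aerocapture accuracy has been established.

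This paper treats the density as an opponent who may choose any history within a band. All results concern planar flight about a nonrotating planet, with an exponential band, instantaneous banking and a supercircular target. The contributions are:

- An explicit law that is exactly minimax for the exit energy. This is proved for reduced equations when enough energy has to be dissipated (Theorem 1), and for the full equations when the entry is shallow and $H/R$ is small enough (Theorem 2).
- The sharp limit, as $H/R\to0$, on guaranteed accuracy and on the worst-case $\Delta V$ needed to reach an ellipse with periapsis at the atmospheric interface.
- A formula for the bank margin. In the reduced equations, on the long lift down arc, the law commands $\cos\sigma\approx-\rho_{\min}/\rho$.

Several ingredients are classical. The scaling follows Chapman [9], barriers are due to Isaacs [10], and Lemma 1 is a Kamke comparison [11] in the spirit of the Appendix of Ref. [3]. A glide followed by an exit phase appears in Ref. [12]. The main difficulty is that the command can saturate before exit, after which the highest trajectory need not remain the highest. It is resolved by an inequality between two lift sensitivities, derived here from the monotonicity of the period of the Toda oscillator [13,14].

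Section II states the problem, and Sec. III introduces the guidance. Section IV proves optimality, Sec. V gives the consequences, and Sec. VI concludes.

## II. Aerocapture Flight Dynamics

With drag acceleration $D$ and constant aerodynamic coefficients, the equations of motion are

$$\dot r=V\sin\gamma,\qquad \dot V=-D-\frac{\mu}{r^2}\sin\gamma,\qquad V\dot\gamma=\lambda Du+\Big(\frac{V^2}{r}-\frac{\mu}{r^2}\Big)\cos\gamma ,\tag{1}$$

where $|u|\le1$. The density is $\rho=w\rho_{\min}(r)$, with $\rho_{\min}$ exponential and $1\le w\le\kappa$.

Let $R$ be the radius of level flight at speed $V_\star$ with $w=1$ and $u=-1$. Take units in which $\mu=R=1$. Assume $1<V_\star\le\sqrt2$, and set $E_\star=V_\star^2/2-1$ and $a=1-V_\star^{-2}$. Define

$$x=\frac{\lambda(E_\star-E)}{V_\star^2\sqrt{ah}},\qquad y=e^{-(r-1)/h},\qquad p=\frac{\sin\gamma}{\sqrt{ah}} .$$

Then $D=wayV^2/\lambda$. Since $\dot E=-DV$, the variable $x$ increases and serves as the clock. Without approximation, Eq. (1) becomes

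$$y'=-\theta qp,\qquad p'=qc\Big(u+\frac{\theta ck}{y}\Big),\tag{2}$$

$$q=\frac{V_\star^2}{V^2},\qquad c=\sqrt{1-ahp^2},\qquad k=\frac1{ar}\Big(1-\frac1{rV^2}\Big).$$

If a flight passes through the vertical, the sign of $\cos\gamma$ is absorbed into $u$. Where $p\neq0$, the variables $\tau=-\ln y$ and $P=p^2/2$ satisfy

$$\frac{dx}{d\tau}=\frac{wy}{qp},\qquad \frac{dP}{d\tau}=cwuy+c^2k .\tag{3}$$

The vehicle exits at $y=y_I$, with $x=x_f$. If it hits the ground or never exits, $x_f=\infty$.

In the limit $h\to0$, the quantities $V_\star,\lambda,\varepsilon$ and the initial energy $E_0>E_\star$ are fixed. The interface satisfies $y_I\to0$ and $\sqrt h\ln y_I\to0$. The ground has radius at least $1/2$, and its value of $y$ tends to infinity. For $E\le E_0$ and $x$ bounded above, the definitions give:

- $0<\text{const}\le q\le1+o(1)$ and $1-o(1)\le k\le\bar k:=2/a$;
- $q_y\le0$ and $k_x\le0$;
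- $q_x,k_x=O(\sqrt h)$ and $yq_y,yk_y=O(h)$.

The *reduced equations*, labeled $h=0$, have $q=c=k=1$, $y_I=0$ and no ground:

$$y'=-\theta p,\qquad p'=u+\theta/y .\tag{4}$$

An *atmosphere* is any measurable $w(x)\in[1,\kappa]$. A *strategy* assigns to each atmosphere a measurable control, whose values up to any $x$ depend only on $w$ up to that $x$. A strategy is *safe* if $x_f\ge0$ in every atmosphere, so that the exit energy never exceeds $E_\star$. Its *error* is $\sup_w x_f$. The problem is to find a safe strategy of least error.

## III. Aerocapture Guidance with Bounded Density Uncertainty

### A. Guidance Logic

From a state $(x,y,p)$, the *down prediction* is the flight with $(w,u)=(1,-1)$. The *up prediction* is the flight with $(w,u)=(\kappa,1)$. Their exit values are $X^-$ and $X^+$. The *barrier* is the set $X^-=0$. Define

$$\eta=-qc\,X^-_p/X^-_x,\qquad \zeta=-qc\,X^+_p/X^+_x .$$

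Each of $X^\pm$ is constant along its own prediction. Hence, along any flight,

$$(X^-)'=X^-_x\,[\,1-\eta u-\theta(1+\eta)\,],\qquad (X^+)'=X^+_x\,[\,1-\zeta u-\theta\kappa(1-\zeta)\,].\tag{5}$$

The proposed law is

$$u=\begin{cases}1,&X^->0,\\ \min\{1,\ -\theta+(1-\theta)/\eta\},&X^-=0 .\end{cases}\tag{6}$$

It needs one prediction, its sensitivities, and the sensed drag.

Section IV shows that $X^-$ is smooth near the barrier, with $X^-_x>0$ and $\eta>0$ before exit. In the coordinates $(y,X^-)$, Eq. (6) is then the one-dimensional Skorokhod reflection [15] of lift up flight at $X^-=0$. The reflection map is causal and Lipschitz, so Picard iteration gives a unique flight in each atmosphere.

The law is safe whenever $X^-\ge0$ initially, and it always has $u\ge-\theta$. After touching the barrier it stays there as long as $\eta>\varepsilon$, because the second entry of the minimum is then below 1.

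Under the law,

$$0<\eta\le\varepsilon,\quad\zeta\le\varepsilon,\quad X_x^+>0\quad\Longrightarrow\quad (X^+)'\le0 .\tag{7}$$

Indeed, $\eta\le\varepsilon$ places $(\theta,u)$ in the triangle with vertices $(1,1)$, $(1/\kappa,1)$ and $(1,-1)$. The second bracket in Eq. (5) is affine in $(\theta,u)$. Its values at the vertices are $(1-\zeta)(1-\kappa)$, $0$ and $(1+\kappa)(\zeta-\varepsilon)$.

### B. Comparison with Other Strategies

In this subsection, either $h=0$, or $h$ is small and the reference flight, marked with hats, has $x$ and $\hat y$ bounded above and $\hat c\ge1/2$.

**Lemma 1.** *Let two flights have the same atmosphere.*

*(a) If $\hat u=1$, the pair of inequalities $y\ge\hat y$, $p\le\hat p$ persists.*

*(b) If $\hat u=-1$, the pair $y\le\hat y$, $p\ge\hat p$ persists. If also $y<\hat y$ initially and the reference exits, the other flight exits strictly earlier.*

*Proof.* In Eq. (2), $y'$ decreases with $p$, and $p'$ increases with $u$. Also $\partial_y(qk/y)=-(qk+O(h))/y^2$, and $0\le-q_y=O(h/y)$. Thus $p'$ decreases with $y$: everywhere for $u=1$, and for $y\le\hat y$ and $p$ near $\hat p$ when $u=-1$.

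In case (a), $d=(\hat y-y)_++(p-\hat p)_+$ therefore satisfies $d'\le Kd$ locally, and so it stays zero. Case (b) is symmetric. There, $(\hat y-y)'\ge\theta(q-\hat q)\hat p\ge-K(\hat y-y)$, with $K=0$ if $h=0$. This gives strictness. ∎

The atmosphere may switch to $w=1$ or $w=\kappa$ at any moment. By Lemma 1, the flights of a safe strategy with error $\delta$ therefore satisfy

$$X^-\ge0,\qquad X^+\le\delta .\tag{8}$$

**Lemma 2.** *Suppose a flight of the law consists of a lift up arc followed by a barrier arc, and reaches $(x_1,y_1,p_1)$ with $p_1>0$. Let $g$ be the value of $X^+$ there. Then every safe strategy with error less than $g$ has a flight through a state $(x,y_1,p)$ with $x_1\le x<g$ and $p\ge p_1$.*

*Proof.* Continue the reference by the up prediction, and fly the competing strategy in the resulting atmosphere.

On the first arc, $y\ge\hat y$ by Lemma 1(a). On the barrier arc, $y<\hat y$ forces $p<\hat p$. Otherwise Lemma 1(b) would give an exit before $x=0$ under $w=1$. Hence $(\hat y-y)'\le K(\hat y-y)$ wherever $\hat y>y$, and $y\ge\hat y$ holds up to $x_1$.

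The competitor exits first, so there is a last $x_2\ge x_1$ with $y=\hat y$. At that point $p\ge\hat p>0$.

Now compare the two flights at equal altitude, going backward from this point to $y_1$. Both rates in Eq. (3) are largest for $(w,u)=(\kappa,1)$. The first decreases with $P$, and the second is nonincreasing in $x$. Gronwall's inequality for $(\hat P-P)_++(\hat x-x)_+$ gives $P\ge\hat P$ and $x\ge\hat x$. In particular, the competitor climbs throughout this altitude interval, so the parametrization is valid. ∎

## IV. Minimum Worst-Case Error Aerocapture

Subsections A to D concern the reduced equations.

### A. The Two Predictions

For $h=0$ one has $X^\pm=x+L_\pm(y,p)$. Define the *gap* $G=L_+-L_-$. By Eq. (8), the error of a safe strategy is at least the value of $G$ at any state it visits.

Let $U(y)=y-1-\ln y$ and $C=p^2/2-U(y)$. Then

$$C'=p\,(u+\theta).\tag{9}$$

The down prediction conserves $C$ and has a saddle at $(1,0)$. It exits precisely from

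$$\Omega=\{p>p_s(y)\},\qquad p_s(y)=\operatorname{sgn}(y-1)\sqrt{2U(y)} .$$

For $p>0$, put $Q_t(\tau)=p^2+2\tau+2t(1-e^{-\tau})$. Equation (3) gives

$$L_-=\int_0^\infty ye^{-\tau}Q_{-y}^{-1/2}\,d\tau,\qquad L_+=\int_0^\infty\kappa ye^{-\tau}Q_{\kappa y}^{-1/2}\,d\tau .\tag{10}$$

Following the flow into the climbing region shows that $L_-$ is smooth on all of $\Omega$. It tends to infinity at $p=p_s(y)$. For $p>0$ and $y\le1$, one has $Q_{-y}\ge p^2$, and so

$$0<\eta\le L_-/p\le y/p^2 .\tag{11}$$

Let $B=\partial_yL_-$. The identity $L_-'=-1$ and the adjoint equations along the down prediction are

$$pB=1+\eta-\eta/y,\qquad \eta'=-B,\qquad B'=-\eta/y^2 .\tag{12}$$

Near exit, $y\to0$ and $p\to\infty$, so $B>\eta>0$. If $M\ge1$ bounds $y$ along the prediction, the backward derivative of $B-\eta/M$ is at least $-(B-\eta/M)/M$. Consequently

$$B\ge\eta/\max(1,y)>0\quad\text{on }\Omega .\tag{13}$$

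A prediction that starts in a compact subset of $\{y>0\}$, with $1\le L_-<\infty$, reaches the level $L_-=1$ in a compact subset of $\Omega$. Equations (12) and (13) then give, on the initial compact set,

$$\eta\ge\text{const}\cdot e^{L_-/M}.\tag{14}$$

In particular, $\eta$ extends continuously with the value $\infty$ outside $\Omega$.

### B. The Saturated Region

Let $\mathcal S=\{p>0,\ \eta\le\varepsilon\}$ and $\Sigma=\{p>0,\ \eta=\varepsilon\}$.

**Lemma 3.**

*(a) $\mathcal S=\{p>0,\ y\le Y(p)\}$, with $Y$ smooth and strictly increasing. Moreover, $\eta$ strictly decreases along climbing flights in $\Omega$ with $u\ge-\theta$.*

*(b) $\zeta<\varepsilon$ on $\mathcal S$.*

*(c) $G$ is positive on $\mathcal S$ and strictly increases with $y$ along $\Sigma$.*

*(d) Let $(y_1,p_1)\in\Sigma$. Suppose a flight passes through $(y_1,p)$ with $p>p_1$, and its past either meets $\Sigma$ or extends to $x=-\infty$. Then it visits a point of $\mathcal S$ where $G>G(y_1,p_1)$.*

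*Proof.* Define $I(t)=p\int_0^\infty Q_t^{-3/2}d\tau$. Differentiate Eq. (10) and use $\int_0^\infty(1+te^{-\tau})Q_t^{-3/2}d\tau=1/p$. This gives

$$\eta=I(-y)-1,\qquad \zeta=1-I(\kappa y),\qquad I(0)=1 .$$

(a) The substitution $\tau=p^2s$ yields

$$1+\eta=\int_0^\infty\Big(1+2s-2y\,\frac{1-e^{-p^2s}}{p^2}\Big)^{-3/2}ds .$$

Hence $\eta_y>0$ and $\eta_p<0$. For fixed $p$, $\eta$ ranges from $0$ to $\infty$, which defines $Y$. Along a flight, $\eta'=-\theta B+(u+\theta)\eta_p<0$.

(b) The Appendix proves that $1/I$ is strictly concave. Zero is the average of $-y$ and $\kappa y$ with weights proportional to $\kappa$ and $1$. Therefore

$$\frac{\kappa}{1+\eta}+\frac1{1-\zeta}<\kappa+1,\qquad\text{that is,}\qquad\frac{\zeta}{1-\zeta}<\frac{\kappa\eta}{1+\eta}.$$

For $\eta\le\varepsilon$, the right side is at most $\varepsilon/(1-\varepsilon)$.

(c) The up prediction stays in $\mathcal S$. Along it, Eq. (5) gives

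$$G'=-(1+1/\kappa)(\varepsilon-\eta)\le0 .\tag{15}$$

The inequality is strict after the initial point, and $G\to0$ at exit. So $G>0$. On $\Sigma$, part (b) gives $G_p=\eta-\zeta>0$. Equation (15) there reads $pG_y=(\kappa+1/y)G_p$, so $G_y>0$ as well. Since $Y$ increases, (c) follows.

(d) Follow the flight backward. While it remains in $\mathcal S$, $y$ increases and $p\ge p_1$. If it meets $\Sigma$, part (c) applies.

Otherwise $y\to\infty$, and hence $p\to\infty$. The backward derivative of $y/p$ is at least $1/\kappa-y/p^2$, so $y/p$ is unbounded. Fix $\ell>0$, and take a state of the flight with $p$ large and $y/p\ge\ell$. Its up prediction reaches $y/p=\ell$, with $p$ still larger and with $G$ no larger. By Eq. (10), $G(\ell p,p)\to(\kappa-1)\ell$ as $p\to\infty$. Since $\ell$ is arbitrary, $G$ is unbounded along the flight. ∎

### C. Optimality for the Reduced Equations

**Theorem 1.** *For Eq. (4), let $0<\varepsilon<1$, $p_0\le0$ and $x_0<-\sqrt{\pi/2}\,(\kappa-1)$. A safe strategy exists if and only if $X^-\ge0$ initially. In that case, law (6) has the least error among all safe strategies.*

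*Proof.* The first assertion follows from Eqs. (6) and (8).

Under the law, $p'>0$ whenever $p\le0$, since either $u=1$, or the state is on the barrier and has $y<1$. Also $u=1$ for $x\ge0$. The flight therefore has one lowest point $(x_t,y_t,0)$, and then it climbs and exits.

*The flight has $\eta>\varepsilon$ up to its lowest point.* Suppose that $\eta\le\varepsilon$ at a state with $p\le0$. The down prediction from that state has a lowest point $\bar y<1$. By Eq. (12), $\eta=\bar y/(1-\bar y)\le\varepsilon$ there. By Eq. (9), $C$ does not increase during the actual descent. Hence $y_t\le\bar y\le\varepsilon/(1+\varepsilon)$.

The same monotonicity gives $p^2/2\ge U(y)-U(y_t)$ on the whole descent, so $x_t-x_0\le\kappa L_-(y_t,0)$. Safety gives $-x_t\le L_-(y_t,0)$. Since $U(y)-U(y_t)\ge(1-y_t)\ln(y_t/y)$,

$$L_-(y_t,0)\le\sqrt{\frac\pi2}\,\frac{y_t}{\sqrt{1-y_t}}\le\sqrt{\frac\pi2}\,\varepsilon .$$

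As $(\kappa+1)\varepsilon=\kappa-1$, these bounds contradict the assumption on $x_0$.

*Upper bound.* Fix an atmosphere. The flight first reaches $\eta=\varepsilon$ at a state $(x_1,y_1,p_1)$ on $\Sigma$, and it stays in $\mathcal S$ afterward. Let $g$ be the value of $X^+$ at that state. Equation (7) and Lemma 3(b) give $x_f\le g$.

*Lower bound.* It remains to show that every safe strategy has error at least $g$. If the law has flown lift up until $x_1$, this is Lemma 1(a), with $w=\kappa$ after $x_1$.

Otherwise the flight has been on the barrier since its first contact, and $g=G(y_1,p_1)$. By Lemma 2, a safe strategy with smaller error visits $(y_1,p)$ with $p\ge p_1$. Its flight started outside $\mathcal S$. It therefore visits a state with $G\ge g$, directly if $p=p_1$ and by Lemma 3(d) if $p>p_1$. This contradicts Eq. (8). ∎

### D. Glides and the Function $\Phi$

A *glide* is a flight on $(-\infty,x_1]$ that lies on the barrier, keeps $(y,p)$ in a compact subset of $\{y>0\}$, and has $\eta\ge\varepsilon$ with equality at $x_1$.

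**Lemma 4.** *Every glide has $y<1$, $p>0$ and $C\ge0$. Exactly one glide has $w\equiv\kappa$. If $(y_\kappa,p_\kappa)$ is its end point, every glide ends on $\Sigma$ with $y_1\le y_\kappa$.*

*Proof.* For $x<0$, the barrier is a graph $p=b(x,y)>p_s(y)$. The function $b$ increases with $x$, and $b_y=B/\eta\ge1$ for $y\le1$. Flight on the barrier obeys

$$y'=-\theta\,b(x,y).$$

A solution bounded as $x\to-\infty$ has $y<1$. Otherwise $y'<-p_s(y)/\kappa$ would make it grow without bound in the past.

Take two such solutions $y^{(1)},y^{(2)}$, with $\theta_1\ge\theta_2$ and $b(x,y^{(1)})>0$. Where $d=y^{(1)}-y^{(2)}$ is positive, $d'\le-d/\kappa$. Boundedness in the past therefore forces $y^{(1)}\le y^{(2)}$.

Apply this first with $y^{(1)}$ equal to the branch $p=\sqrt{2U}$, $y<1$, of the unstable manifold of the saddle, timed to exit at $x=0$. This branch has $\theta=1$. Every bounded solution thus has $y$ and $p$ at least as large, which gives $p>0$ and $C\ge0$. The comparison now applies to all bounded solutions. At most one has $\theta\equiv1/\kappa$, and it has the largest $y$.

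That solution exists as a limit of the solutions with $y(-n)=1$, which lie between the unstable branch and 1. By Eq. (14), $\eta\to\infty$ in its past. It is a flight of the law while $\eta>\varepsilon$, and along it $p$ increases. By Eq. (11), it reaches $\eta=\varepsilon$ at some $x_\kappa<0$. By Lemma 3(a), it does so only once.

Suppose another glide ends with $y_1>y_\kappa$. The comparison shows that the glide with $w\equiv\kappa$ passes $y_1$ at some $\tilde x\in[x_1,x_\kappa)$. Its slope there is $\tilde p=b(\tilde x,y_1)\ge p_1$. Then $\eta(y_1,p_1)\ge\eta(y_1,\tilde p)>\varepsilon$, a contradiction. ∎

Define

$$\Phi(\varepsilon)=G(y_\kappa,p_\kappa)>0 .\tag{16}$$

It is determined by one scalar differential equation and the integrals (10). By Lemma 3(c), every glide ends with $G\le\Phi$.

### E. Optimality for the Full Equations

**Theorem 2.** *In the setting of Sec. II, fix $0<\varepsilon<1$, $E_0>E_\star$, $y_0>0$ and $p_0\le0$, so that the initial flight-path angle is $O(\sqrt h)$. There is $h_0>0$ such that the following holds for Eq. (1) with $0<h<h_0$.*

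*A safe strategy exists if and only if $X^-\ge0$ initially. In that case, law (6) has exactly the least error among all safe strategies. This error tends to $\Phi(\varepsilon)$ as $h\to0$ through values for which a safe strategy exists.*

*Proof.* The symbols $L_\pm$, $G$, $\Omega$, $\mathcal S$ and $\Sigma$ keep their reduced meanings. Constants do not depend on $h$ or $w$.

**Step 1: bounds.** Consider flights that, at almost every instant, have either $u=1$, or $X^-\le0$ and $u\ge-\theta$. These include the flights of the law, also when continued from the barrier by the down prediction.

For $y\le1/2$ and $p$ near zero, $p'>0$. Thus all descending states have $y\ge y_*:=\min(y_0,1/2)$.

A down prediction that descends at $y\ge\bar k$ never climbs again. By Eq. (3), a descending state with $X^-\le0$ therefore has $y<\bar k$ and $P\le\bar k\ln(\bar k/y_*)$. In particular, the initial state has $X^->0$ if $p_0$ is negative enough.

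Lift up descents begin at the initial state or at one of these bounded states, and they have $dP/dy\le-c$. Hence $y\le M$ throughout, for a constant $M\ge1$. On climbs, Eq. (3) gives $P\le\kappa M+\bar k\ln(M/y)$. It follows that $c\to1$ uniformly. Lift up arcs have bounded length in $x$, because $p'\ge qc$ on them.

For $y\le y_*/2$, the flight climbs with $p$ bounded below. It exits transversally after a further increase $O(y)$ in $x$. So flights that do not exit before $x=0$ keep $(y,p)$ in a fixed compact set $\mathcal K$ while $x\le-1$.

These bounds justify the use of Sec. III.B, and Eq. (8) gives the necessity of $X^-\ge0$. They also show that the relevant part of $\{X^-\le0\}$ is closed and that $X^-$ is smooth near it.

**Step 2: convergence of the predictions.** In Eq. (3), use the states $x$ and $Z=P-\tau$. When these are bounded, $q-1$, $c-1$, $k-1$ and their state derivatives are $O(\sqrt h)$. The interval in $\tau$ has length $o(h^{-1/2})$. So the right sides differ from the reduced ones by $o(1)$ in $L^1(d\tau;C^2)$. The reduced right sides and their state derivatives are $O(e^{-\tau})$.

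Gronwall's inequality, together with smooth dependence on the compact part of the flight, gives

$$X^\pm\to x+L_\pm\quad\text{in }C^2\text{ on compact subsets of }\mathbb R\times\Omega .\tag{17}$$

Near states outside $\Omega$, $X^-\to\infty$. For small $y$ and bounded $x,Z$, the variational equations give $X^\pm_x=1+O(y)$ and $X^\pm_Z=O(y)$. On the flights of the law, $Z$ is bounded, since $dZ/d\tau=O(y+\sqrt h)$ near exit. Uniformly in $h$, therefore,

$$\eta,\ \zeta=O(yp)\to0\quad\text{as }y\to0 .\tag{18}$$

**Step 3: no early saturation.** Along a down prediction on the barrier, use the clock $ds=q\,dx$. Put $f=-c+c^2k/y$ and $(A,B,N)=(X^-_x,X^-_y,-X^-_p)$. With dots now denoting backward derivatives in $s$, the adjoint equations are

$$\dot A=(1/q)_xA-f_xN,\qquad \dot B=(1/q)_yA-f_yN,\qquad \dot N=B+f_pN .$$

All off-diagonal coefficients are nonnegative. At exit, $A=1$, $B>0$ and $N=0$. Hence $A,B,N>0$ before exit, and the law is well defined.

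On $\mathcal K$ one has $(1/q)_x,f_x=O(\sqrt h)$, $f_p=O(h)$ and $-f_y\ge1/(2M^2)$. Fix $\Lambda$ with $qc\Lambda>1$. For small $h$, the cone

$$N\ge\Lambda A,\qquad B\ge N/(2M)$$

is invariant backward:

- On its first face, $\dot N-\Lambda\dot A\ge N\,[1/(2M)-O(\sqrt h)]>0$.
- On its second face, $\dot B-\dot N/(2M)\ge N\,[1/(4M^2)-O(h)]>0$.

By Eqs. (13), (14) and (17), there is a constant $M_1\ge1$ such that, for small $h$, all barrier states in $\mathcal K$ at $x=-M_1$ satisfy the cone conditions. Thus $\eta>1>\varepsilon$ at every barrier state of the law with $x\le-M_1$.

**Step 4: upper bound.** Take any sequence $h\to0$ and any atmospheres $w_h$, passing to subsequences as needed. The first contact with the barrier occurs at $x_0+O(1)$, which tends to $-\infty$. By Step 3 and Eq. (18), the flight then stays on the barrier until it first has $\eta=\varepsilon$. This happens at a state $z_1=(x_1,y_1,p_1)$ in a fixed compact set.

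Equation (2) is affine in $(u,\theta)$. By the Arzelà–Ascoli theorem and weak-* compactness, the flights up to $z_1$ converge locally uniformly to a solution of Eq. (4). By Step 2, the limit is a glide. Call its end point $(\bar x_1,\bar y_1,\bar p_1)$. Then

$$g_h:=X^+(z_1)\to G(\bar y_1,\bar p_1)\le\Phi .$$

Since $\bar y_1<1$ and $\bar p_1>0$, the flight climbs after $z_1$ with increasing $p$. Until $y$ reaches a small fixed value, it stays in a compact set. There, Eq. (17) and Lemma 3(a,b) give $\eta'<0$, $\zeta<\varepsilon$ and $X_x^+>0$ for small $h$. Beyond that value, Eq. (18) applies.

Equation (7) now yields $x_f\le g_h$. For $w_h\equiv\kappa$, equality holds and $g_h\to\Phi$. The error of the law therefore tends to $\Phi$.

**Step 5: exact optimality.** Suppose that, along a sequence $h\to0$, some safe strategy has smaller error than the law. Choose $w_h$ so that the exit value of the law, and hence $g_h$, exceeds that error. By Lemma 2, the competitor visits a state $z^\sharp=(x^\sharp,y_1,p^\sharp)$ with $x_1\le x^\sharp<g_h$ and $p^\sharp\ge p_1$. Along a subsequence, one of three cases occurs.

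*Case 1: $p^\sharp\to\infty$.* Follow the competitor backward by a fixed amount $\ell_0$ in $x$. Here $p'$ is bounded, so $p/p^\sharp\to1$. Also $y=O(h^{-1/2})$, so $q\to1$. At the earlier state, $y/p$ tends along a subsequence to some $\ell\in[\ell_0/\kappa,\ell_0]$.

From there, $p'$ is bounded below, and it is bounded above while $y\ge1$. With constant $w$, any control therefore leads to exit after a further increase $w\ell+o(1)$ in $x$. Comparing $w=1$ with $w=\kappa$ gives $(\kappa-1)\ell\le\Phi$. This is false for large $\ell_0$.

*Case 2: $p^\sharp$ has a finite limit greater than $\bar p_1$.* The past flights converge to a reduced flight, at least until that flight meets $\Sigma$. By Eqs. (8) and (17), it has $G\le G(\bar y_1,\bar p_1)$ on this part. This contradicts Lemma 3(d).

*Case 3: $p^\sharp\to\bar p_1$.* Since $X^+(z^\sharp)<g_h$, also $x^\sharp\to\bar x_1$. Put $\Delta x=x^\sharp-x_1$ and $\Delta p=p^\sharp-p_1\ge0$. Apply the mean value theorem and Eq. (17) to $X^-(z^\sharp)\ge X^-(z_1)$ and $X^+(z^\sharp)<X^+(z_1)$. This gives

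$$(\varepsilon+o(1))\,\Delta p\le\Delta x<(\bar\zeta+o(1))\,\Delta p ,$$

where $\bar\zeta$ is the reduced value of $\zeta$ at $(\bar y_1,\bar p_1)$. By Lemma 3(b), $\bar\zeta<\varepsilon$, so this is impossible. ∎

## V. Results

### A. Accuracy Limit

Under the assumptions of Theorem 2, the smallest guaranteed spread of the exit speed, referred to radius $R$, is $(\Phi(\varepsilon)+o(1))\,V_s$. In dimensional form,

$$V_s=\frac1\lambda\sqrt{\Big(V_\star^2-\frac\mu R\Big)\frac HR}.$$

The entry speed and angle do not appear. The ballistic coefficient enters only through $R$. Roll limits and imperfect sensing restrict the available strategies, so the lower bound also applies to vehicles that have them.

**Corollary 1.** *As $\varepsilon\to0$, $\Phi(\varepsilon)\sim\varepsilon^2\sqrt{2\ln(1/\varepsilon)}$.*

*Proof.* The glide with $w\equiv\kappa$ comes from the saddle, where $C=0$. By Eqs. (6) and (9), $-dC/dy=(\kappa-1)/\eta\le\kappa+1$. At its end point $(y,p)$, therefore, $p^2=2U(y)+O(1)$.

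Since $\eta=\varepsilon\to0$, the monotonicity of $\eta$ in $y$ and $p$ forces $y\to0$ and $p\to\infty$. Equation (10) then gives $\eta\sim y/p^2$. Hence $y\sim\varepsilon p^2$ and $p^2\sim2\ln(1/\varepsilon)$. Finally,

$$G=\int_0^\infty ye^{-\tau}\Big[(\kappa-1)Q_{\kappa y}^{-1/2}-\big(Q_{-y}^{-1/2}-Q_{\kappa y}^{-1/2}\big)\Big]d\tau .$$

The first term is asymptotic to $(\kappa-1)y/p\sim2\varepsilon^2p$. The second is asymptotic to $(\kappa+1)y^2/(2p^3)\sim\varepsilon^2p$. ∎

### B. Propellant

**Corollary 2.** *Assume the setting of Theorem 2, with $X^-\ge0$ initially. Let the target be an ellipse of energy $E_\star<0$, with periapsis at the interface and free orientation. The least worst-case $\Delta V$, over all strategies and all post-exit propulsive corrections outside the atmosphere, is $(\Phi(\varepsilon)/2+o(1))V_s$.*

*Proof.* The estimates in Theorem 2 are unaffected by a fixed translation of $x$. Under the requirement $x_f\ge-d$, with $d\ge0$ fixed, the least value of $\sup_w x_f$ therefore tends to $\Phi-d$.

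A burn at $r\ge1$ changes $\sqrt{2(E+1)}$ by at most its $\Delta V$. A worst-case cost of at most $dV_s$ thus implies $|x_f|\le d+o(1)$. This is impossible for $d<\Phi/2$.

Conversely, fly the law with its barrier at $X^-=-\Phi/2$. By Step 1, the exit periapsis is within $O(h|\ln y_I|)=o(\sqrt h)$ of the interface. Correcting it at apoapsis costs $o(V_s)$. A periapsis burn then corrects the energy for at most $(\Phi/2+o(1))V_s$. ∎

### C. Bank Angle Margin

Along a glide of the reduced equations, Eqs. (6) and (14) give

$$\cos\sigma=-\frac{\rho_{\min}}{\rho}+O(e^{-|x|})\qquad\text{as }x\to-\infty .$$

At the center of the density band, this is $\cos\sigma=-(1-\varepsilon)$. A bank angle of $120^\circ$ corresponds to protection against a halving of the density.

The margin depends on neither the vehicle nor the entry conditions, which agrees qualitatively with the tuning results of Ref. [3]. It does not derive their value of $\sigma_d$. Those simulations use random perturbations, finite roll rates and a low circular target, all outside the present assumptions.

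## VI. Conclusions

For planar aerocapture at a nonrotating planet, with a supercircular target and density in an exponential band, one explicit law minimizes the worst-case exit energy error. It flies lift up until a lift down prediction at minimum density just meets the target, and then uses the least downward lift that keeps this prediction safe. Optimality is exact for the reduced equations under an explicit condition, and for the full equations when the entry is shallow and $H/R$ is small enough. The limiting error is described by a single function of the uncertainty.

The threshold $h_0$ is not quantified, so exact optimality at a particular planet is not certified. Attaining the bound requires exact state and drag information and instantaneous banking. The minimax law with attitude kinematics constraints remains open.

## Appendix

This appendix proves that $1/I$ is strictly concave. The proof writes $I$ as an integral of $1/(s+t)$ against a positive measure. Positivity comes from the period of the Toda oscillator.

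Let $W(v)=v+e^{-v}-1$ and $T(\alpha)=\int_{W<\alpha}(\alpha-W)^{-1/2}dv$. The fact that $T'>0$ is known [13]. The following short proof uses Chicone's criterion [14].

Put $n=W/W'^2$ and $z=1-e^{-v}$. Then $n=\int_0^1\xi(1-\xi z)^{-1}d\xi$. With $\omega=\xi(1-z)/(1-\xi z)$,

$$n'(v)=(1-z)\int_0^1\frac{\xi^2\,d\xi}{(1-\xi z)^2}=\int_0^1\frac{\omega^2\,d\omega}{(1-(1-\omega)z)^2},$$

which strictly increases with $v$. Substitute $W(v)=\alpha\sin^2\varphi$, with $v$ and $\varphi$ of the same sign. Then

$$T(\alpha)=2\int_{-\pi/2}^{\pi/2}\sqrt{n(v)}\,d\varphi,\qquad T'(\alpha)=\alpha^{-1/2}\int_{-\pi/2}^{\pi/2}n'(v)\sin\varphi\,d\varphi>0 .$$

Now fix $P=p^2/2>0$. Put $m=1-e^{-\tau}$, $\psi=(P+\tau)/m$ and $s_0=\min_{\tau>0}\psi>1$. Since $Q_t=2m(\psi+t)$, the domain of $I$ is $t>-s_0$. For $s>s_0$, define

$$F(s,P)=2\int_{\psi<s}\frac{\sqrt{sm-P-\tau}}{m}\,d\tau,\qquad \nu(s)=-F_P=\int_{\psi<s}\frac{d\tau}{m^{3/2}\sqrt{s-\psi}} .$$

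The function $sm-P-\tau$ is strictly concave in $\tau$ and has two simple positive zeros. Hence $F$ is smooth. With $\tau=\ln s+v$, this function equals $\alpha-W(v)$, where $\alpha=s-1-\ln s-P$. Thus $F_s=T(\alpha)$, and

$$\nu'(s)=-F_{sP}=T'(\alpha)>0 .$$

Extend $\nu$ by zero below $s_0$. Then $d\nu$ is a positive measure that is not a point mass. Use the identity

$$\int_\psi^\infty\frac{ds}{\sqrt{s-\psi}\,(s+t)^2}=\frac\pi2(\psi+t)^{-3/2}$$

and apply Tonelli's theorem twice:

$$I(t)=\frac{p}{\sqrt2\,\pi}\int_{s_0}^\infty\frac{\nu(s)\,ds}{(s+t)^2}=\frac{p}{\sqrt2\,\pi}\int_{[s_0,\infty)}\frac{d\nu(s)}{s+t}.$$

The Cauchy–Schwarz inequality gives $2I'^2<II''$, which is $(1/I)''<0$. ∎
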